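# Equality and Inclusion of Non-Termination Sets of Simple Linear Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-termination set of a simple linear loop consists of the inputs on which the loop runs forever. We ask whether two such sets can be compared. For real inputs and real algebraic coefficients, we decide equality in any number of variables, provided that all guards are non-strict, or that each loop is homogeneous and has a single strict guard. In contrast, inclusion is undecidable, already for homogeneous rational loops with a single guard, strict or not, and a fixed number of variables.

**Keywords:** Simple linear loop, non-termination set, mutual termination, extreme point, height, undecidability

## 1 Introduction

Termination is undecidable for general programs, so much work has gone into classes where it can be decided. The best understood is the class of simple linear loops, whose guard is a conjunction of linear inequalities and whose body is one affine assignment. Tiwari [24] decided whether such a loop terminates on all real inputs. Braverman [5] treated rational inputs, and Hosseini et al. [13] integer inputs. A survey is given in [1].

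A finer object is the set NT of inputs on which a loop does not terminate. In control theory it is called the maximal output admissible set [11]. Bozga et al. [4] computed it for some classes of integer loops. Dai and Xia [6] computed it for homogeneous loops in two variables, and showed that with three variables it need not be semi-algebraic. Even testing one point for membership in NT is the Positivity Problem for linear recurrences. That problem is decidable up to order five [20], and recent preprints treat simple recurrences of every order (see [12]). To our knowledge it is open in general.

In this paper we ask whether these sets can be compared, although they have no Tarski formula and no known membership test. If one loop is replaced by another, does the new loop halt on exactly the same inputs? Does it halt on at least the same inputs? The first property is called mutual termination, and Elenbogen et al. [7] gave proof rules for it. We know of no earlier decidability result for either question on linear loops in arbitrary dimension. Our results are as follows. Coefficients are real algebraic and inputs are real unless stated otherwise.

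1. **Equality is decidable for loops with non-strict guards**, with any number of variables and guards (Theorem 1 and Corollary 1).
2. **Equality is decidable for homogeneous loops with one strict guard** (Theorem 2). For several strict guards we decide only equality of the closures. If strict and non-strict guards are mixed, equality is at least as hard as Positivity (Proposition 3).
3. **Inclusion is undecidable**, even for homogeneous rational loops with one guard and with the first loop fixed (Theorem 3).

Both answers come from the phenomenon found in [6]: NT may have infinitely many corners. When two sets are equal, we show that their infinite families of corners agree along arithmetic progressions, and this can be certified in finite time. When one set only has to lie inside the other, the corners can encode arbitrary tuples of integers. A similar contrast between equality and inclusion is known for simple deterministic languages [15, 9].

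Several ingredients have precedents.

- Benvenuti and Farina [2] determined when the cone generated by one linear orbit is polyhedral.
- Proposition 2 runs a search for a representation against a search for a separating hyperplane, as Fijalkow et al. [8] do for control systems.
- Lemma 2 is a dual form of Lemma 13 of [6].
- Lemma 6 is an orbit intersection statement of the kind studied by Laurent [16] and by Ghioca and Nguyen [10]. We prove the projective version that we need.
- Karimov et al. [14] encoded Diophantine equations by polynomial sequences with prescribed zeros. They use a non-linear initial set and count visits to a hyperplane. Our reduction has only two linear loops at its disposal. It also uses the Lipschitz argument of Richardson [21].

Section 2 fixes notation and lists the known results that we use. Section 3 gives the algorithm for non-strict guards and proves it correct through a sequence of lemmas. Section 4 treats strict guards, Section 5 treats inclusion, and Section 6 concludes.

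## 2 Preliminaries

A *simple linear loop* in $d$ variables has the form

$$\texttt{P1}:\quad \text{while } (Bx\rhd u)\ \{x:=Ax+c\},$$

where $\rhd$ is $>$ or $\ge$ and all coefficients are real algebraic numbers. The rows of $B$ are its *guards*. The loop is *homogeneous* if $u=0$ and $c=0$, and we then write $P=(A,B)$. The set $\mathbb N$ contains $0$.

**Definition 1.** $\mathrm{NT}_>(P)$ and $\mathrm{NT}_\ge(P)$ are the sets of real inputs on which $P$ runs forever when $\rhd$ is $>$ and $\ge$, respectively.

**Proposition 1.** *The following facts are known.*

- *(Tarski [23]) A first-order formula over $\mathbb R$ with algebraic coefficients can be effectively converted into a quantifier-free one, called a Tarski formula. If it is satisfiable, an algebraic solution can be found.*
- *(Kronecker, Masser [18]; see [1, Section 2.1.6]) For algebraic $\mu_1,\dots,\mu_s$ of modulus one, the closure of $\{(\mu_1^n,\dots,\mu_s^n):n\in\mathbb N\}$ is a compact group with a computable Tarski formula.*
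- *(Skolem–Mahler–Lech [17]) The zeros of a complex linear recurrence sequence form the union of a finite set and finitely many arithmetic progressions.*
- *(Szemerédi [22]) For all $\delta>0$ and $\ell$ there is an $L$ such that any $\delta L$ out of $L$ consecutive integers contain an $\ell$-term arithmetic progression.*
- *(See [3, Chapter 1]) An injective linear map with algebraic entries changes the logarithmic Weil height $h$ of projective points by a bounded amount. A point with non-zero coordinates has height $0$ exactly when all quotients of its coordinates are roots of unity.*
- *(Matiyasevich [19]) There is an integer polynomial $F(p,t_1,\dots,t_k)$ for which it is undecidable, given $p\in\mathbb N$, whether $F(p,\cdot)$ has a zero in $\mathbb N^k$.*

Let $P=(A,B)$ be homogeneous. The rows $bA^n$, where $b$ is a guard and $n\in\mathbb N$, are called *iterates*. Let $C=C(P)$ be the closed convex cone that they generate. Then $CA\subseteq C$, and the separation theorem gives

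$$C(P)=\{v: vx\ge0\text{ for all }x\in \mathrm{NT}_\ge(P)\}.\tag{1}$$

So two loops have the same $\mathrm{NT}_\ge$ exactly when they have the same cone.

Let $V_*$ be the row space of $A^d$. For $\rho>0$, let $V_\rho\subseteq V_*$ be the space of real rows that are sums of left eigenvectors with eigenvalues of modulus $\rho$. The map $v\mapsto vA$ is bijective on $V_*$ and on each $V_\rho$. Let $G_\rho$ be the closure of the set of powers of $A/\rho$ acting on $V_\rho$. It is a compact group, and each of its elements is a limit of powers with exponents tending to infinity.

Suppose $bA^d\ne0$, and let $\prod_\lambda(t-\lambda)^{m_\lambda}$ be the minimal polynomial of the row $bA^d$ under $A$. Then

$$bA^n=\sum_\lambda\sum_{j<m_\lambda}n^j\lambda^n e_{\lambda,j}\qquad(n\ge d).\tag{2}$$

The complex rows $e_{\lambda,j}$ are linearly independent, because the left sides span a space of dimension $\sum m_\lambda$. Each $e_{\lambda,m_\lambda-1}$ is an eigenvector. Collecting the dominant terms, we can compute $\rho>0$, $\kappa\in\mathbb N$, a non-zero $z\in V_\rho$ and a constant $K$ such that

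$$\left|\frac{bA^n}{n^\kappa\rho^n}-z(A/\rho)^n\right|\le\frac Kn\qquad(n\ge d).\tag{3}$$

Put $Z(b)=zG_\rho$, and put $Z(b)=\emptyset$ if $bA^d=0$. This is a compact subset of $C\setminus\{0\}$ with a computable Tarski formula, and $Z(b)A=\rho Z(b)$.

Let $C_N$ be the convex cone generated by all the sets $Z(b)$ and the iterates with exponent at most $N$. By Carathéodory's theorem, $C_N$ also has a computable Tarski formula.

## 3 Non-strict guards

The problem solved in this section is the following.

*Given homogeneous loops $P=(A,B)$ and $P'=(A',B')$ in the same variables, decide whether $\mathrm{NT}_\ge(P)=\mathrm{NT}_\ge(P')$.*

Objects attached to $P'$ carry a prime. Call a column $x$ a *witness* for $P$ if $vx>0$ for every non-zero iterate $v$ and every $v$ in every $Z(b)$. This is decidable for rational $x$. We first test it on the sets $Z(b)$ and compute a positive lower bound there. Then (3) leaves only finitely many iterates to check.

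**Proposition 2.** *One can compute the linear span $U$ of $\mathrm{NT}_\ge(P)$. The restriction of $P$ to $U$ has a rational witness and satisfies $C=\bigcup_NC_N$. Membership of an algebraic row in $C(P)$ is decidable.*

*Proof.* Scale the non-zero iterates and the points of the sets $Z(b)$ to length one. By (3), the resulting set $X$ is compact. There are two cases.

If $0\notin\operatorname{conv}X$, then the witnesses form a non-empty open set, so $U$ is the whole space. Moreover, the cone generated by $X$ is closed, so $C=\bigcup_NC_N$.

If $0\in\operatorname{conv}X$, then some $C_N$ contains a non-zero row $w$ together with $-w$, and $w$ can be taken algebraic. By (1), $\mathrm{NT}_\ge(P)$ lies in the proper invariant subspace $\{x:wA^nx=0,\ 0\le n<d\}$.

We search in parallel for a rational witness and for such a $w$. If $w$ is found, we restrict the loop to this subspace and repeat. After at most $d$ restrictions we reach $U$.

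By (1), membership can be tested after restriction to $U$. Let $x_0$ be a witness there. If $v\in C$, then $v\in C_N$ for some $N$. If $v\notin C$, then $vx<0$ for some $x\in\mathrm{NT}_\ge(P)$. For small $\varepsilon>0$, a rational point near $x+\varepsilon x_0$ is then a witness on which $v$ is negative. Again we search for both alternatives in parallel. ∎

Suppose now that $x_0$ is a witness for both loops. Whenever $bA^n\neq0$, put

$$b_n=\frac{bA^n}{bA^nx_0}.$$

We call $(b_n)$ the *orbit* of $b$.

**Definition 2.** A guard $b$ of $P$ with $bA^d\ne0$ is *matched beyond $N$* in $P'$ if there is an $r\ge1$ with the following property. For each $n_0\in\{N+1,\dots,N+r\}$, there are a guard $b'$ of $P'$ with $b'A'^d\ne0$ and integers $m_0\ge0$, $s\ge1$ such that

$$b_{n_0+rk}=b'_{m_0+sk}\qquad\text{for all }k\in\mathbb N.\tag{4}$$

Equation (4) says that the $2\times2$ minors formed from $bA^{n_0+rk}$ and $b'A'^{m_0+sk}$ vanish. As sequences in $k$, these minors satisfy the recurrence given by the characteristic polynomial of $A^r\otimes A'^s$. Hence **(4) holds as soon as it holds for $0\le k<d^2$**.

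**Definition 3.** A *certificate* for $C\subseteq C'$ consists of an integer $N$ and two sets $\Gamma_1,\Gamma_2$ of guards of $P$ that satisfy (C1)–(C3) below. Here $Y$ denotes the set consisting of all iterates of $P$ with exponent at most $N$, all iterates of the guards in $\Gamma_1$, and the points of $Z(b)$ for $b\in\Gamma_2$.

- (C1) Every guard in $\Gamma_1$ is matched beyond $N$ in $P'$.
- (C2) The iterates of $P$ with exponent at most $N$ lie in $C'$, and $Z(b)\subseteq C'_N$ for $b\in\Gamma_2$.
- (C3) For every guard $b$ of $P$, the row $bA^{N+1}$ is a non-negative combination of elements of $Y$.

Condition (C2) is decidable. If (C1) holds, it is confirmed by guessing the data in (4). If (C3) holds, it is confirmed by quantifier elimination, using finitely many of the iterates in $Y$. So certificates can be searched for. The algorithm is as follows, and the lemmas after it establish its correctness.

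> **Algorithm 1.** `SameNT`
>
> **Input:** homogeneous loops $P,P'$.
> **Output:** whether $\mathrm{NT}_\ge(P)=\mathrm{NT}_\ge(P')$.
>
> 1. Compute the spans $U,U'$. If $U\neq U'$, return *false*.
> 2. Restrict both loops to $U$.
> 3. Find a rational witness $x_0$ for $P$. If it is not a witness for $P'$, return *false*.
> 4. Run two searches in parallel.
>    - (a) Search for an iterate of one loop outside the cone of the other. If one is found, return *false*.
>    - (b) Search for certificates for $C\subseteq C'$ and $C'\subseteq C$. If both are found, return *true*.

**Lemma 1.** *If there is a certificate for $C\subseteq C'$, then $C\subseteq C'$.*

*Proof.* By (C3) and $Z(b)A=\rho Z(b)$, the convex cone generated by $Y$ is invariant under $A$. It contains the guards, so it contains all iterates. By (C1) and (C2), $Y\subseteq C'$. ∎

For the converse we study the compact convex set $Q=\{v\in C:vx_0=1\}$. Let $T(b)$ be $Z(b)$ rescaled into $Q$. By (3), it is the set of limits of convergent subsequences of $(b_n)$. From now on, $X$ denotes the union of all orbits and all sets $T(b)$, and $E$ is the set of extreme points of $Q$. Then $X$ is compact, and

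$$Q=\operatorname{conv}X=\operatorname{conv}E,\qquad E\subseteq X.$$

Call $b$ *wandering* if $bA^d$ lies in no $V_\rho$. In that case no iterate of $b$ lies in any $V_\rho$. If $b$ is not wandering, then either $bA^d=0$, or $b_n\in T(b)$ for all $n\ge d$.

**Lemma 2.** *If $b$ is wandering, the points $b_n$ are distinct and isolated in $X$. Either finitely many of them, or all but finitely many, lie in $E$.*

*Proof.* If $b_n=b_m$ with $n<m$, then $bA^n$ is an eigenvector of $A^{m-n}$ with a positive eigenvalue, so it lies in some $V_\rho$. Every accumulation point of $X$ also lies in some $V_\rho$. This proves the first claim.

Only finitely many $y\in X$ lie outside $V_*$. So for large $n$ we have $b_n\in V_*$, and $b_{n+1}$ is not a multiple of $yA$ for any such $y$. Fix such an $n$ and suppose $b_n\notin E$. Write $b_n=\sum t_jy_j$ with $t_j>0$ and $y_j\in X\setminus\{b_n\}$. Then $b_nA=\sum t_jy_jA$, and all summands lie in $C$.

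If $b_{n+1}\in E$, some $y_jA$ is a positive multiple of $b_nA$. This $y_j$ lies in $V_*$, where $A$ is injective, so $y_j=b_n$. This is a contradiction. Thus $b_n\notin E$ implies $b_{n+1}\notin E$ for all large $n$. ∎

Call a wandering guard *essential* if all but finitely many points of its orbit lie in $E$.

**Lemma 3.** *Suppose $T=T(b)$ is infinite. Then every non-empty relatively open subset of $T$ is uncountable. Moreover, either $T\cap E=\emptyset$ or $T\setminus E$ is countable.*

*Proof.* Let $T\subseteq V_\rho$. After rescaling, $G_\rho$ acts continuously and transitively on the infinite compact set $T$. So $T$ has no isolated point, and the first claim follows from Baire's theorem.

Choose $n_i\to\infty$ such that $(A/\rho)^{n_i}$ tends to the identity on $V_\rho$. Suppose $y\in C$ and the sequence $y(A/\rho)^n$ is bounded. By the Jordan form, $y(A/\rho)^{n_i}$ then converges to a row $\pi(y)\in C\cap V_\rho$. If in addition $y$ lies in some $V_\sigma$, then $\pi(y)$ is $y$ or $0$.

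Suppose $T\setminus E$ is uncountable. There are only countably many orbit points. So we can choose $v\in T\setminus E$ that is not a multiple of $\pi(y)$ for any orbit point $y$ at which $\pi$ is defined. Write $v=\sum t_jy_j$ with $t_j>0$ and $y_j\in X\setminus\{v\}$. We have

$$0\le t_jy_j(A/\rho)^nx_0\le v(A/\rho)^nx_0,$$

and $Q$ is bounded, so each sequence $y_j(A/\rho)^n$ is bounded. Passing to the limit gives $v=\sum t_j\pi(y_j)$. No $\pi(y_j)$ is a positive multiple of $v$. For orbit points this is the choice of $v$, and for the other $y_j$ it holds because $\pi(y_j)\in\{y_j,0\}$.

Every $g\in G_\rho$ is invertible and preserves $C\cap V_\rho$. So $vg=\sum t_j\pi(y_j)g$ does not span an extreme ray of $C$. The rescaled points $vg$ exhaust $T$, hence $T\cap E=\emptyset$. ∎

**Lemma 4.** *The set $I$ of isolated points of $E$ differs in only finitely many points from the union of the orbits of the essential guards.*

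*Proof.* By Lemma 2, all but finitely many points of an essential orbit lie in $I$. Apart from finitely many exceptions, every other point of $E$ lies in an infinite set $T(b)$. By Lemma 3, such a point is not isolated in $E$. ∎

The set $I$ depends only on $Q$. So two loops with the same cone have almost the same essential orbit points. We next show that they must visit these points in a regular order.

The points of an infinite orbit are distinct, since a repetition makes the orbit eventually periodic. Call an infinite orbit *polynomial* if all quotients of the numbers $\lambda$ in (2) are roots of unity, and *exponential* otherwise. For a polynomial orbit some $m_\lambda$ is at least $2$, since the orbit would otherwise be finite.

**Lemma 5.** *For an infinite orbit, $h(b_n)=\alpha n+\beta\log n+O(1)$ with $\alpha,\beta\ge0$. The orbit is exponential exactly when $\alpha>0$.*

*Proof.* The rows $e_{\lambda,j}$ are independent. So, up to $O(1)$, $h(b_n)$ is the height of the point with coordinates $n^j\lambda^n$. Work in a number field containing all $\lambda$.

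At a finite place $\nu$, the logarithm of the largest absolute value of a coordinate is $n\log\max_\lambda|\lambda|_\nu$. At an infinite place it is $n\log\max_\lambda|\lambda|_\nu+k_\nu\log n$ for large $n$, with a constant $k_\nu\ge0$. Summing over the places gives the formula, where $\alpha$ is the height of the point with coordinates $\lambda$. ∎

**Lemma 6.** *Let $(b_n)$ and $(b'_m)$ be infinite orbits of $P$ and $P'$. Let $\Delta=\{(n,m):b_n=b'_m\}$, and let $\Delta_1$ be its projection to the first coordinate.*

1. *If $(b_n)$ is polynomial and $(b'_m)$ is exponential, then $\Delta_1$ has density zero.*
2. *If the orbits have the same type, then either $\Delta_1$ has density zero, or $\Delta$ is the union of a finite set and finitely many progressions $\{(n_0+rk,m_0+sk):k\in\mathbb N\}$ with $r,s\ge1$.*

*Proof.* The set $\Delta$ is the graph of an injective function $\sigma:\Delta_1\to\mathbb N$. In case 1, Lemma 5 gives $\sigma(n)=O(\log n)$, and the claim follows.

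In case 2, assume that $\Delta_1$ has positive upper density. It suffices to cover $\Delta$ by finitely many lines of positive rational slope. Indeed, the points of $\mathbb N^2$ on such a line form a progression. The Skolem–Mahler–Lech theorem then applies to the sum of the squares of the minors considered after (4).

*Polynomial orbits.* Choose a common order for all the roots of unity that occur, and fix residue classes of $n$ and $m$ modulo this order. By (2), for large $n$ and $m$ in these classes, $b_n$ is a rational function of $n$ and $b'_m$ is a rational function of $m$.

Take $\lambda$ with $m_\lambda\ge2$. Since the $e_{\lambda,j}$ are independent, there are complex columns $y_0,y_1$ with $bA^ny_0=\lambda^n$ and $bA^ny_1=n\lambda^n$ for $n\geq d$. Hence $n=b_ny_1/b_ny_0$. In the same way, $m$ is a quotient of two linear forms in $b'_m$.

Suppose $\Delta$ has infinitely many points in the chosen classes. Then all but finitely many of them satisfy $m=f(n)$ and $n=g(m)$, for fixed rational functions $f$ and $g$. So $g\circ f$ is the identity and $f$ has degree one. Since $\sigma(n)\to\infty$, the function $f$ is affine. Its graph contains infinitely many points of $\mathbb N^2$, so its slope is a positive rational.

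*Exponential orbits.* Lemma 5 gives

$$\alpha n+\beta\log n=\alpha'\sigma(n)+\beta'\log\sigma(n)+O(1).$$

It follows that $\log\sigma(n)=\log n+O(1)$, and therefore

$$\sigma(n)=an+c\log n+e(n),\qquad a=\alpha/\alpha'>0,\tag{5}$$

with $c$ constant and $e$ bounded. Some subset $\Delta_2\subseteq\Delta_1$ of positive upper density has all its values $e(n)$ in one interval of length $1/4$.

Put $\ell=\max(d^2,3)$. For some $\delta>0$ and every $L$, the set $\Delta_2$ has at least $\delta L$ elements in arbitrarily distant blocks of $L$ consecutive integers. By Szemerédi's theorem, it contains progressions $n_0+rk$, $0\le k<\ell$, with $r\geq1$ bounded and $n_0$ arbitrarily large.

Along such a progression, the second differences of $\sigma$ are integers. By (5), their absolute values are at most $1/2+o(1)$. So they vanish when $n_0$ is large, and $\sigma(n_0+rk)=m_0+sk$ for $k<\ell$. Here $s\ge ar-1/4-o(1)>-1$, and $s\ne0$ because $\sigma$ is injective. Thus $s\geq 1$.

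As $\ell\ge d^2$, equation (4) holds for all $k$. Comparing it with (5) gives $a=s/r$ and $c=0$. So $r\sigma(n)-sn$ is a bounded integer on all of $\Delta_1$, and $\Delta$ lies on finitely many lines of slope $s/r$. ∎

**Lemma 7.** *If $C=C'$, then every essential guard of either loop is matched in the other beyond every sufficiently large $N$.*

*Proof.* Let $b$ be an essential guard of $P$. By Lemma 4, all but finitely many $b_n$ lie on essential orbits of $P'$.

Suppose first that the orbit of $b$ is polynomial. By Lemma 6, all indices $n$ outside a set of density zero are covered by finitely many progressions of the form (4), and these come from polynomial orbits of $P'$. The set of uncovered indices is eventually periodic. Having density zero, it is finite. Passing to a common difference $r$ shows that $b$ is matched. The same argument applies with the two loops exchanged.

Suppose now that the orbit of $b$ is exponential. Two orbits of the same loop that meet have the same numbers $\lambda$ in (2). So the orbit of $b$ meets no polynomial orbit of $P$. By the previous paragraph, it meets the essential polynomial orbits of $P'$ in only finitely many points. Thus almost all of it lies on exponential orbits of $P'$, and Lemma 6 applies as before. ∎

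**Lemma 8.** *If $C=C'$, then there is a certificate for $C\subseteq C'$.*

*Proof.* Let $\Gamma_1$ be the set of essential guards of $P$, and let $\Gamma_2$ be the set of guards with $T(b)\cap E\ne\emptyset$. Take $N$ large. Then (C1) holds by Lemma 7, and the first part of (C2) is immediate.

Let $b\in\Gamma_2$. If $T(b)$ is finite, then $Z(b)\subseteq C'_N$ for large $N$, by Proposition 2. If $T(b)$ is infinite, Lemma 3 shows that all but countably many of its points lie in $E=E'\subseteq X'$. Hence $T(b)\setminus\bigcup_{b'}T'(b')$ is countable. It is also relatively open in $T(b)$, so it is empty by Lemma 3. Thus $Z(b)\subseteq C'_0$, and (C2) holds.

Finally, only finitely many points of $E$ lie outside the essential orbits and the sets $T(b)$ with $b\in\Gamma_2$, and these are orbit points. So for large $N$, every point of $E$ is a positive multiple of an element of $Y$. Then $Y$ generates $C$, which gives (C3). ∎

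**Theorem 1.** *Algorithm `SameNT` terminates and is correct. Hence equality of $\mathrm{NT}_\ge$ is decidable for homogeneous loops with real algebraic coefficients.*

*Proof.* Lines 1–3 are effective by Proposition 2, and an answer in line 1 is clearly correct. A witness for $P$ is positive on $C\setminus\{0\}$. If $C=C'$, it is therefore a witness for $P'$, so an answer in line 3 is correct. Answers in line 4 are correct by (1) and Lemma 1. If $C\ne C'$, search (a) succeeds. If $C=C'$, search (b) succeeds by Lemma 8. ∎

**Example 1.** Let $P$ have $A=\operatorname{diag}(2,3,5)$ and the guard $b=(1,2,1)$. Its $\mathrm{NT}_\ge$ is not semi-algebraic [6]. Let $P'$ have $A'=\operatorname{diag}(4,9,25)$ and the guards $p=(1,2,1)$, $q=(2,6,5)$ and $w=(3,8,6)$.

*Lines 1–3.* Both spans are $\mathbb R^3$, and $(1,1,1)^T$ is a common witness.

*Line 4.* Take $N=0$ and $\Gamma_2=\emptyset$. For $C\subseteq C'$, take $\Gamma_1=\{b\}$, with $b_{1+2k}=q_k$ and $b_{2+2k}=p_{1+k}$. For $C'\subseteq C$, take $\Gamma_1=\{p,q\}$, with $p_{1+k}=b_{2+2k}$ and $q_{1+k}=b_{3+2k}$. The guard $w$ satisfies (C3) because $wA'=pA'+qA'$. The algorithm returns *true*.

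**Corollary 1.** *For two loops of the form* `P1`, *with any number of guards, the following are decidable:*

1. *equality of the sets $\mathrm{NT}_\ge$;*
2. *equality of the sets $\mathrm{NT}_\ge\cap\mathbb Q^d$ if the coefficients are rational, and of the sets $\mathrm{NT}_\ge\cap\mathbb Z^d$ if the loops are also homogeneous;*
3. *equality of the closures of the sets $\mathrm{NT}_>$.*

*Proof.* (1) Add a variable $t$ with guard $t\ge0$ and update $t:=t$, and replace $u,c$ by $tu,tc$. Let $\mathcal K$ be the set $\mathrm{NT}_\ge$ of this homogeneous loop. The original set is the slice $t=1$ of $\mathcal K$. The slice is empty exactly when $-t\ge0$ on $\mathcal K$, which Proposition 2 decides. Otherwise $\mathcal K$ is the closure of the cone over the slice. So Theorem 1 applies.

(2) We use a descent to rational subspaces, as in [5]. The rational points of $\operatorname{span}\mathcal K$ span an invariant subspace. Restrict the loop to it, and repeat until the dimension stops falling. We obtain a rational invariant subspace $H$ that contains all rational points of $\mathcal K$, and in which $\mathcal K\cap H$ has interior points. So the slice $t=1$ of $\mathcal K\cap H$ is the closure of the set of rational non-terminating inputs. It is the set $\mathrm{NT}_\ge$ of the loop obtained by adding the equations of $H$ to the guard. Now apply part 1. For homogeneous loops, the integer case follows by scaling.

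(3) Homogenize with the guard $t>0$. The resulting $\mathrm{NT}_>$ is non-empty exactly when no iterate vanishes on $U$, because a witness for the restricted loop then belongs to it. It suffices to test the iterates with exponent equal to the dimension. If the original $\mathrm{NT}_>$ is non-empty, its closure is $\mathrm{NT}_\ge$, since the open segment between a point of the first set and a point of the second lies in the first. Now apply part 1. ∎

## 4 Strict guards

**Theorem 2.** *For homogeneous loops with real algebraic coefficients and one guard each, equality of $\mathrm{NT}_>$ is decidable.*

By Corollary 1 and its proof, we may assume that both sets are non-empty and have the same closure. We restrict the loops to $U$ and keep the notation of Section 3. Thus $Q=Q'$ and no iterate is zero. It remains to compare the boundaries, and these can differ.

**Example 2.** Let the guard be $x_1+x_3$. Let the update fix $x_3$ and rotate $(x_1,x_2)$ through the argument of $3+4i$ in $P$, and of $5+12i$ in $P'$. Both sets $\mathrm{NT}_\ge$ are the cone $x_3\ge\sqrt{x_1^2+x_2^2}$. The sets $\mathrm{NT}_>$ omit different countable families of boundary rays.

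Let $b$ be the guard of $P$, let $O=\{b_n:n\in\mathbb N\}$, and let $T=T(b)\subseteq V_\rho$. Say that $P$ *forces* a row if the row is a non-negative combination of iterates and points of $Z(b)$ in which some iterate has a positive coefficient. A forced row is positive on $\mathrm{NT}_>(P)$. If an algebraic row is forced, this can be confirmed by quantifier elimination.

Each loop has exactly one of the following types.

- (A) $O$ is finite, or $b$ is wandering but not essential.
- (B) $b$ is essential.
- (C) $O$ is infinite and $b$ is not wandering.

**Lemma 9.** *In type (A), there is an $N$ such that $bA^{N+1}$ is forced using only iterates with exponent at most $N$. Whenever such an $N$ exists,*

$$\mathrm{NT}_>(P)=\{x: bA^nx>0\text{ for }n\le N,\ \ yx\ge0\text{ for }y\in Z(b)\}.\tag{6}$$

*Proof.* If $O$ is finite, the first claim is clear. Otherwise choose $N$ with $E\subseteq\{b_0,\dots,b_N\}\cup T$. Then $b_{N+1}$ is a convex combination of these points. It is not a combination of points of $T$ alone, since $b_{N+1}\notin V_\rho$.

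For such an $N$, the set of rows forced with exponents at most $N$ is invariant under $A$. So it contains every iterate, which gives (6). ∎

**Lemma 10.** *If $P$ has type (B), so does $P'$, and each loop forces every iterate of the other.*

*Proof.* By Lemma 4, type (B) means that $I$ is infinite, and this depends only on $Q$. The points of $O$ are isolated in $X$, while every point of $T$ is an accumulation point of $O\cap E$. Hence $I=O\cap E$ and $E\setminus I\subseteq T$. Likewise $I=O'\cap E$ and $E\setminus I\subseteq T'$.

Write $b_n$ as a convex combination of points of $E$. Since $b_n\notin V_\rho$, some point of $I$ has a positive coefficient. So $P'$ forces $b_n$. The other direction is symmetric. ∎

**Lemma 11.** *In type (C), $O=\{v\in E: vx>0\text{ for all }x\in\mathrm{NT}_>(P)\}$.*

*Proof.* Let $k$ be least with $bA^k\in V_\rho$. Then $X=\{b_0,\dots,b_{k-1}\}\cup T$. Modulo $V_\rho$, the minimal polynomial of $b$ is $t^k$. So $b_0,\dots,b_{k-1}$ are linearly independent modulo $V_\rho$, and they lie in $E$.

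Averaging over $G_\rho$ gives an invariant inner product on $V_\rho$. Averaging $y\mapsto yx_0$ gives an invariant linear form $\ell$, which is constant and positive on $Z(b)$. For $z_1\in Z(b)$, the linear form

$$y\mapsto\langle z_1,z_1\rangle\,\frac{\ell(y)}{\ell(z_1)}-\langle y,z_1\rangle$$

is non-negative on $Z(b)$ and vanishes there only at $z_1$, by the Cauchy–Schwarz inequality. Extend it to all rows so that it equals $1$ at $b_0,\dots,b_{k-1}$.

Thus for every $v\in T$ there is a column $x$ that vanishes at $v$ and is positive on $X\setminus\{v\}$. It follows that $E=X$. If $v\in T\setminus O$, then this $x$ lies in $\mathrm{NT}_>(P)$, so $v$ is not in the set on the right. ∎

*Proof of Theorem 2.* Type (C) can be recognized from (2): the guard is not wandering, and some quotient $\mu$ of two of the numbers $\lambda$ is not a root of unity. In this type, membership of an algebraic row in $O$ is decidable. Indeed, there are columns $y_0,y_1$ with $b_ny_1/b_ny_0=\mu^n$ for $n\ge d$, and $h(\mu^n)=n\,h(\mu)$ then bounds $n$.

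Run three procedures in parallel.

1. Search for a formula (6) for each loop. If both are found, compare them by quantifier elimination.
2. Search for an $N$ such that each guard is matched beyond $N$ in the other loop, and its iterates with exponent at most $N$ are forced by the other loop. If one is found, return *true*.
3. If exactly one loop has type (C), return *false*. If both do, search for a point in exactly one of $O$ and $O'$, and return *false* if one is found.

The answers of the first two procedures are clearly correct. For the third, suppose that $P$ has type (C). By Lemma 10, $P'$ does not have type (B). If $P'$ has type (A), then $\mathrm{NT}_>(P')$ and $Q$ are semi-algebraic, and so is $\{v\in E:vx>0\text{ on }\mathrm{NT}_>(P')\}$. This set cannot equal the countably infinite set $O$, so the two sets $\mathrm{NT}_>$ differ by Lemma 11. If $P'$ has type (C), then Lemma 11 shows that equality requires $O=O'$.

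It remains to see that some procedure halts. If both loops have type (A), the first halts by Lemma 9. If one has type (B), the second halts by Lemmas 7 and 10. If both have type (C) and $O=O'$, then both orbits are exponential, and the second halts by Lemma 6. In all other cases the third halts. ∎

The next proposition shows what would be needed to allow both kinds of guard at once.

**Proposition 3.** *The Positivity Problem reduces to the equality problem for rational loops of the form* `P1` *in which each guard may be strict or non-strict.*

*Proof.* Given rational $A$, $a$ and $b$, we must decide whether $bA^na\ge0$ for all $n$. Put $M=(1+\|A\|_\infty)(1+\|a\|_\infty)$, and consider the loop

$$\text{while }\big(bx\ge0,\ \ t\ge0,\ \ -t\le x_i-a_i\le t\text{ for all }i\big)\ \{x:=Ax;\ t:=Mt+M\}.$$

Compare it with the same loop in which $t\ge0$ is replaced by $t>0$. Since $t$ is positive after one step, the two sets can differ only at the input $(a,0)$, and the second loop halts on this input. After $n\ge1$ steps from $(a,0)$ we have $t\ge M^n\ge\|A^na-a\|_\infty$. So the two sets differ exactly when $bA^na\ge0$ for all $n$. ∎

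## 5 Inclusion

**Theorem 3.** *There are a dimension $d$ and a homogeneous rational loop $P_*$ with one guard such that the following problem is undecidable. Given a homogeneous rational loop $P$ with one guard in the same $d$ variables, is $\mathrm{NT}(P_*)\subseteq\mathrm{NT}(P)$? This holds for $\mathrm{NT}_>$ and for $\mathrm{NT}_\ge$, and for real, rational or integer inputs.*

**Remark 1.** Inclusion of $S$ in $S'$ means $S\cap S'=S$. So Theorems 1 and 3 show that no algorithm can turn two homogeneous loops into one whose $\mathrm{NT}_\ge$ is the intersection of theirs.

The theorem follows from an explicit construction.

**Proposition 4.** *Fix $k,D\ge1$. There is a homogeneous rational loop $P_*$ with one guard that has the following property. From any $f\in\mathbb Z[t_1,\dots,t_k]$ of degree at most $D$, one can compute a homogeneous rational loop $P_f$ with one guard, in the same variables as $P_*$, such that:*

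1. *if $f$ has no zero in $\mathbb N^k$, then $\mathrm{NT}_\ge(P_*)\subseteq\mathrm{NT}_\ge(P_f)$ and $\mathrm{NT}_>(P_*)\subseteq\mathrm{NT}_>(P_f)$;*
2. *if $f$ has a zero in $\mathbb N^k$, then some integer point lies in $\mathrm{NT}_>(P_*)\setminus\mathrm{NT}_\ge(P_f)$.*

Let $V$ be the space of tuples $q=(q_1,\dots,q_k)$ of real polynomials $q_i(s)=as^2+b_is+c_i$ with a common coefficient $a$. Let $W$ be the space of real trigonometric polynomials in $\theta_1,\dots,\theta_k$ of degree at most $2D+2$ in each variable. As coordinates $w_1,\dots,w_e$ on $W$, we use the coefficients of the functions $\cos(m\cdot\theta)$ and $\sin(m\cdot\theta)$. Both loops act on $V\times W$.

The loop $P_*$ has the guard $q_1(0)+w_1+\dots+w_e$ and the update

$$(q_1,\dots,q_k):=\big(q_2,\dots,q_k,\ q_1(\cdot+1)\big),\qquad w_j:=-(j+1)\,w_j.$$

**Lemma 12.** *For $\rhd\in\{>,\ge\}$,*

$$\mathrm{NT}_\rhd(P_*)=\{(q,0): q_i(n)\rhd0\text{ for all }i\le k\text{ and }n\in\mathbb N\}.$$

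*Proof.* After $kn+i-1$ steps, the contribution of $q$ to the guard is $q_i(n)$, which grows polynomially. If $w\ne0$, the contribution of $w$ grows exponentially and eventually alternates in sign, so the loop halts. ∎

Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$. Put

$$\Lambda(t)=(1+D\|f\|)(1+t_1+\dots+t_k)^D.$$

For $t\in[0,\infty)^k$, define a linear form on $V$ by

$$\Phi_t(q)=\Lambda(t)^2\sum_{i=1}^k\big(q_i(t_i)+q_i(t_i+1)\big)+a\,\big(2f(t)^2-1\big).$$

**Lemma 13.** *Suppose $f$ has no zero in $\mathbb N^k$. If $q_i(n)\rhd0$ for all $i$ and all $n\in\mathbb N$, then $\Phi_t(q)\rhd0$ for all $t\in[0,\infty)^k$.*

*Proof.* The hypothesis implies $a\ge0$. Write $t=n+\delta$ with $n\in\mathbb N^k$ and $|\delta_i|\le1/2$. We have the identity

$$q_i(t_i)+q_i(t_i+1)=(1-2\delta_i)\,q_i(n_i)+(1+2\delta_i)\,q_i(n_i+1)+2a\delta_i^2,$$

as one checks on the three polynomials $1$, $s-n_i$ and $(s-n_i)(s-n_i-1)$. Therefore

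$$\Phi_t(q)=\Lambda(t)^2\sum_i\big((1-2\delta_i)q_i(n_i)+(1+2\delta_i)q_i(n_i+1)\big)+a\big(2\Lambda(t)^2|\delta|^2+2f(t)^2-1\big).$$

The first term is $\rhd\,0$, because the two weights are non-negative and have sum $2$.

On the segment from $t$ to $n$, every coordinate lies between $0$ and $1+\sum t_i$. So the gradient of $f$ has norm at most $\Lambda(t)$ there. Since $f(n)$ is a non-zero integer,

$$1\le f(n)^2\le\big(|f(t)|+\Lambda(t)|\delta|\big)^2\le2f(t)^2+2\Lambda(t)^2|\delta|^2.$$

Hence the second term is non-negative. ∎

**Lemma 14.** *If $f(n)=0$ for some $n\in\mathbb N^k$, there is a $q\in V$ with integer coefficients such that every $q_i$ is positive on $\mathbb N$ and $\Phi_n(q)<0$.*

*Proof.* Take $q_i(s)=(s-n_i)(s-n_i-1)+\varepsilon$. Then $\Phi_n(q)=2k\varepsilon\Lambda(n)^2-1$, which is negative for small rational $\varepsilon>0$. Now clear denominators. ∎

It remains to build one loop that tests the forms $\Phi_t$ for a dense set of $t$. Put $t_i(\theta)=(1-\cos\theta_i)/(1+\cos\theta_i)$, which takes every value in $[0,\infty)$. The form $\Phi_t$ is a polynomial of degree at most $2D+2$ in each $t_i$. Hence

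$$(\Psi q)(\theta)=\Phi_{t(\theta)}(q)\prod_{i=1}^k(1+\cos\theta_i)^{2D+2}$$

defines a linear map $\Psi:V\to W$ with a computable rational matrix.

Choose Gaussian primes $\gamma_1,\dots,\gamma_k$ whose norms are distinct primes congruent to $1$ modulo $4$. Define $\omega_j$ by $\exp(\sqrt{-1}\,\omega_j)=\gamma_j/\bar\gamma_j$. By unique factorization, these $k$ numbers are multiplicatively independent. So the points $m\omega$, $m\in\mathbb N$, are dense in the torus by Kronecker's theorem, and $\cos m\omega_j\ne-1$ for all $m$ and $j$. The translation $(Rw)(\theta)=w(\theta+\omega)$ has a rational matrix on $W$.

The loop $P_f$ has the guard $(\Psi q+w)(0)$ and the update

$$q:=q,\qquad w:=R(\Psi q+w)-\Psi q.$$

*Proof of Proposition 4.* Each step of $P_f$ applies $R$ to $\Psi q+w$. So on the input $(q,0)$, the guard has the value $(\Psi q)(m\omega)$ after $m$ steps. This is a positive multiple of $\Phi_{t(m\omega)}(q)$. Part 1 now follows from Lemmas 12 and 13.

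For part 2, take $q$ from Lemma 14. Then $(q,0)\in\mathrm{NT}_>(P_*)$ by Lemma 12. The function $\Psi q$ is negative at a point $\theta$ with $t(\theta)=n$. By density it is negative at some $m\omega$, so $(q,0)\notin\mathrm{NT}_\ge(P_f)$. ∎

*Proof of Theorem 3.* Apply Proposition 4 to $f=F(p,\cdot)$, where $F$ is the polynomial in Proposition 1. The numbers $k$ and $D$, and hence the loop $P_*$, do not depend on $p$. In each of the stated variants, inclusion holds exactly when $F(p,\cdot)$ has no zero in $\mathbb N^k$. ∎

## 6 Conclusion

We have shown that it is decidable whether two simple linear loops with algebraic coefficients halt on the same real inputs, when their guards are non-strict or when they are homogeneous with one strict guard. Neither algorithm needs a solution of the Skolem or Positivity Problem. Whether one loop halts whenever another does is undecidable in both classes.

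Exact equality for several strict guards remains open. We have also given no bound on the running time of the algorithms, and we do not know the least dimension in which inclusion is undecidable.
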